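\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{Multigrid methods for Toeplitz linear systems:\\ projector width versus number of recursive calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Galerkin multigrid methods with size reduction $g\ge2$ for one-level Toeplitz and circulant matrices of order $n$. The generating function is nonnegative and has finitely many zeros of even order, whose orders add up to $2q$. The smoothers are stationary, of Richardson, Jacobi or Gauss--Seidel type. The projectors are banded, with $q(g-1)+1+r$ consecutive entries per column, $0\le r\le g-2$, and these entries are arbitrary. For a cycle with $\theta\ge2$ recursive calls and a fixed number of smoothing steps, we prove that the convergence factor in the energy norm is at least $1-C/\log n$ if $\theta(r+1)=g$, and at least $1-Cn^{-\alpha}$, $\alpha=1-\log_g(\theta(r+1))$, if $\theta(r+1)<g$. For a function with one zero, explicit projectors attain both bounds and converge uniformly if $\theta(r+1)>g$. Hence, for one zero and $1<\theta<g$, the smallest width of an optimal method is $q(g-1)+1+\lfloor g/\theta\rfloor$. For $r=0$, a cycle of any shape needs $\Omega(n\log^2n)$ operations to halve the error. In particular, the two-grid conditions of Donatelli, Serra-Capizzano and Sesana do not imply the multigrid optimality that they stated for $1<\theta<g$.
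\end{abstract}

\noindent{\bf AMS SC:} 65N55, 65F10, 15B05.

\section{Introduction}\label{intro}

Since the work of Fiorentino and Serra \cite{FS}, multigrid methods for Toeplitz matrices and for the related matrix algebras have been designed by looking at the zeros of the generating function. The aim is an optimal method: the convergence factor stays away from one as the size $n$ grows, and an iteration costs as much as a few matrix-vector products. When the size is halved at each level, conditions for optimality are known for the two-grid method \cite{ST} and for the V-cycle \cite{ADS,AD}. Symbols with several zeros are treated also in \cite{CCS,HS}.

Donatelli, Serra-Capizzano and Sesana \cite{DSS} proposed to divide the size by any integer $g\ge2$. They proved two-grid optimality for circulant matrices under two conditions on the symbol of the projector, called TGM conditions. They also observed that a larger $g$ pays for more recursive calls, because a cycle with $\theta<g$ calls has linear cost. From this they concluded that the multigrid method is optimal whenever $1<\theta<g$. Their Toeplitz results are experimental.

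This suggests that recursive calls can make up for a cheap projector, and it is natural to ask to what extent. The literature gives mainly sufficient conditions. The W-cycle inherits uniform convergence from the two-grid method when the two-grid factor is small enough \cite{TOS}, and a bound below $1/2$ suffices \cite{N}. The passage to the V-cycle is studied in \cite{NN}. For Toeplitz structures, B-spline projectors of minimal support are studied in \cite{D}, smoothed aggregation in \cite{BDH}, and V-cycle conditions for general $g$ are derived from subdivision theory in \cite{CDRT}. On the negative side, it is well known that piecewise constant aggregation deteriorates with the number of levels, which motivates over-correction \cite{Br} and Krylov cycles \cite{NV}. These results examine a given family of projectors. We know of no earlier bound that determines what the best projectors of a given width can achieve with a given number of calls.

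In this paper we give such a bound. Let the symbol have finitely many zeros of even order, with total order $2q$. Let each column of each projector occupy at most $q(g-1)+1+r$ consecutive rows, $0\le r\le g-2$, and move down by $g$ rows from one column to the next. The entries may depend on the column, on the level and on $n$; no Toeplitz structure and no reproduction property is required. For Galerkin cycles with the usual stationary smoothers, we prove that uniform convergence requires
\[
 \theta\,(r+1)>g,
\]
and we quantify the deterioration when this fails. For one zero and $\theta\ge2$ the condition is also sufficient for a suitable projector, and the rates are sharp up to constants. This last part holds for Toeplitz matrices of every size.

The case $r=0$ contains the projectors of lowest degree proposed in \cite{DSS}, whenever the orders of the zeros are multiples of four. No cycle of linear cost converges uniformly with them. Thus the two-grid theorem of \cite{DSS} stands, but the multigrid statement needs a further hypothesis. For one zero, a single additional coefficient in the projector restores optimality with $\theta=g-1\ge2$.

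The mechanism is the following. Outside a Cantor set of density $((r+1)/g)^j$, the coarse space of level $j$ has dimension at most $q$ on $q+1$ consecutive points. So a discrete Wronskian of $q+1$ coarse vectors is supported on that set. Fast convergence would force this Wronskian to keep both its mean value and a moderate norm, and the two requirements conflict.

The paper is organized as follows. Section~\ref{sec:matrices} describes the matrices, and Section~\ref{sec:cycles} the multigrid cycles. In Section~\ref{sec:proj} we study banded projectors and define the extremal ones. Section~\ref{sec:proof} contains the main theorems and their proofs. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:final} lists what remains open.

\section{Toeplitz matrices and related structures}\label{sec:matrices}

Let $x_1,\dots,x_\ell\in[0,2\pi)$ be distinct, let $q_1,\dots,q_\ell\ge1$ be integers with sum $q$, and put
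\[
 h(z)=\prod_{s=1}^\ell(1-e^{-ix_s}z)^{q_s}=\sum_{a=0}^qh_az^a .
\]
Throughout, $f$ is a $2\pi$-periodic measurable function with
\begin{equation}\label{symbol}
 c_f^{-1}|h(e^{ix})|^2\le f(x)\le c_f|h(e^{ix})|^2\qquad\text{for all }x .
\end{equation}
This covers every nonzero nonnegative trigonometric polynomial that has a zero, and also $f(x)=x^2$ on $[-\pi,\pi)$.

Vectors $v\in\C^n$ are indexed by $0,\dots,n-1$ and extended by zero. With $\hat v(x)=\sum_tv(t)e^{itx}$, the Toeplitz and circulant matrices generated by $f$ are defined by
\[
 v^HT_n(f)v=\frac1{2\pi}\int_0^{2\pi}f|\hat v|^2,\qquad
 v^HC_n(f)v=\frac1n\sum_{k=0}^{n-1}(f|\hat v|^2)\Big(\frac{2\pi k}n\Big).
\]
We denote by $A$ either matrix. If a zero $x_s$ is a multiple of $2\pi/n$, the null eigenvalue of $C_n(f)$ is replaced by a positive number of size $O(n^{-2q_s})$, as in the modified Strang preconditioner. Thus $A$ is positive definite, and $\|v\|_A^2=v^HAv$.

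The letters $c,C$ denote positive constants. They may depend on $f$, on $g$, on the constant in the correction just described, and on the constants $\kappa,\sigma$ of Section~\ref{sec:cycles}, and on nothing else.

Let $Lv(t)=\sum_ah_av(t-a)$, so that $\widehat{Lv}=h(e^{ix})\hat v$. By Parseval's identity,
\begin{equation}\label{energy}
 c\|Lv\|_2^2\le\|v\|_A^2\le C\|Lv\|_2^2\qquad\text{if }\operatorname{supp}v\subset[0,n-q-1].
\end{equation}
The correction does not affect this. Indeed, differentiating $\widehat{Lv}$ at $x_s$ exactly $q_s$ times gives $|\hat v(x_s)|^2\le Cn^{2q_s+1}\|Lv\|_2^2$.

Let $\beta(t)\in\C^q$ be the column vector with entries $e^{ix_st}(t/n)^a$, $0\le a<q_s$, ordered so that $\beta_1(t)=e^{ix_1t}$. A finitely supported sequence $y$ has the form $Lv$, with $v$ finitely supported, if and only if $\sum_t\beta(t)y(t)=0$. This is just divisibility by $h$. We define the partial moments
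\[
 Mv(t)=\frac1n\sum_{\tau\le t}\beta(\tau)Lv(\tau)\in\C^q .
\]
They vanish outside any interval that contains the support of $Lv$, and
\begin{equation}\label{increment}
 Mv(t)-Mv(t-1)=\frac1n\beta(t)Lv(t).
\end{equation}
Finally, let $\cI=\{t_-+1,\dots,t_+\}$ be the set of integers in $[n/3,2n/3]$, and $\bar\cI=\cI\cup\{t_-\}$.

\begin{lemma}\label{lm:moments}
\begin{itemize}
\item[1.] $Mv(t)$ depends only on $v(t-q+1),\dots,v(t)$.
\item[2.] For large $n$ there are $u^{(0)},\dots,u^{(q)}\in\C^n$ with $\|u^{(i)}\|_A^2\le Cn$ such that
\[
 Lu^{(0)}=\overline{\beta_1},\quad Lu^{(i)}=0\ \text{ on }\cI,\qquad
 |Mu^{(0)}|\le C,\quad Mu^{(i)}=\mathbf e_i\ \text{ on }\bar\cI,
\]
where $1\le i\le q$ and $\mathbf e_i$ is the $i$th unit vector.
\end{itemize}
\end{lemma}

\begin{proof}
If $v$ vanishes at those $q$ points, write $v=v^-+v^+$, with $v^-$ supported in $\tau\le t-q$ and $v^+$ in $\tau>t$. Then $Lv^+$ vanishes for $\tau\le t$, while $Lv^-$ is supported in $\tau\le t$ and has zero moments. So $Mv(t)=0$, which proves item 1.

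Let $\Gamma_-$ and $\Gamma_+$ be the sums of $n^{-1}\beta(t)\beta(t)^H$ over $[0,n/4]$ and over $[3n/4,n-1]$. As $n\to\infty$, the entries coupling different zeros tend to zero, by summation by parts. The diagonal blocks tend to Gram matrices of monomials. Hence $\Gamma_\pm^{-1}$ are bounded.

For $i\ge1$, let $y^{(i)}$ equal $\beta^H\Gamma_-^{-1}\mathbf e_i$ on the first interval and $-\beta^H\Gamma_+^{-1}\mathbf e_i$ on the second. Let $y^{(0)}$ equal $\overline{\beta_1}$ on $\cI$ and $-\beta^H\Gamma_+^{-1}\big(n^{-1}\sum_{\cI}\beta\overline{\beta_1}\big)$ on the second interval. Set all other entries to zero. These sequences are bounded and have zero moments. Thus $y^{(i)}=Lu^{(i)}$ with $u^{(i)}$ supported in $[0,n-q-1]$, and \eqref{energy} gives item 2.
\end{proof}

\section{Multigrid methods and cycles}\label{sec:cycles}

Fix $g\ge2$ and sizes $n=n_0>n_1>\dots>n_m\ge1$ such that, for a constant $\kappa$,
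\begin{equation}\label{sizes}
 \kappa^{-1}ng^{-j}\le n_j\le\kappa ng^{-j},\qquad n_m\le\kappa .
\end{equation}
In particular $m=\log_gn+O(1)$. Let $P_j\in\C^{n_j\times n_{j+1}}$ be projectors (prolongation matrices) of full column rank. We write
\[
 Q_0=I,\qquad Q_j=P_0\cdots P_{j-1},\qquad A_j=Q_j^HAQ_j .
\]
The columns of $Q_j$ are denoted by $\varphi_{j,k}$, their span by $V_j$, and the main diagonal of $A_j$ by $D_j$. Thus $\|y\|_{D_j}^2=\sum_k|y_k|^2\|\varphi_{j,k}\|_A^2$.

A smoothing step on level $j$, based on a splitting $A_j=W-(W-A_j)$, changes the error $e$ on the finest level into
\begin{equation}\label{step}
 e-Q_jy,\qquad y=W^{-1}Q_j^HAe .
\end{equation}
It decreases $\|e\|_A^2$ by $y^H(W+W^H-A_j)y$. The exact solve on level $m$ is the step with $W=A_m$. On the levels $j<m$ we assume that, for a constant $\sigma$,
\begin{equation}\label{smoother}
 D_j\le\sigma\,(W+W^H-A_j).
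\end{equation}
Gauss--Seidel in any ordering satisfies \eqref{smoother} with $\sigma=1$. Richardson with $0<\omega\le(2-\epsilon)/\|A_j\|_2$, and Jacobi with $0<\omega\le(2-\epsilon)/\lambda_{\max}(D_j^{-1}A_j)$, satisfy it with $\sigma=2/\epsilon$.

\begin{definition}
A \emph{cycle} is any finite sequence of such steps, in any order; $W$ may change from step to step. We denote by $N_j$ the number of steps on level $j$, by $E$ the iteration matrix, and by $\delta=1-\|E\|_A$ the \emph{gap}.
\end{definition}

Because the coarse matrices are of Galerkin type, the recursive multigrid algorithm with $\theta$ calls per level is a cycle in this sense (see \cite{X}). We call it the $\theta$-cycle. It has $N_j=\nu\theta^j$ for $j<m$, where $\nu=\nu_{\rm pre}+\nu_{\rm post}\ge1$. F-cycles, variable V-cycles and several consecutive iterations of any of these are also cycles.

The next lemma is a simple form of the link between convergence and stable decompositions in subspace correction theory \cite{X,XZ}.

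\begin{lemma}\label{lm:dec}
Let a cycle have gap $\delta>0$, and let $1\le J\le m$. Every $u\in\C^n$ can be written as $u=\sum_{j<J}Q_jy_j+U$, with $U\in V_J$ and
\[
 \sum_{j<J}\frac{\|y_j\|_{D_j}^2}{N_j}\le\frac{2\sigma}{\delta}\|u\|_A^2 .
\]
Here $y_j=0$, and its term is omitted, if $N_j=0$. If \eqref{smoother} holds also for the exact solve, one may take $J=m+1$ and $U=0$.
\end{lemma}

\begin{proof}
Run the cycle from $e=(I-E)^{-1}u$, for which $\|e\|_A\le\|u\|_A/\delta$. The corrections add up to $e-Ee=u$. Let $y_j$ be the sum of the $N_j$ vectors $y$ in \eqref{step} on level $j$, and let $U$ collect the levels $j\ge J$. No step increases the energy. Hence, by the Cauchy--Schwarz inequality and \eqref{smoother}, the left-hand side is at most
\[
 \sigma\big(\|e\|_A^2-\|e-u\|_A^2\big)\le2\sigma\|e\|_A\|u\|_A .\qedhere
\]
\end{proof}

\section{Projector operators of given width}\label{sec:proj}

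\begin{definition}
The projectors have \emph{width at most $b$} if there are integers $s_j$ such that column $k$ of $P_j$ vanishes outside the rows $gk+s_j,\dots,gk+s_j+b-1$. If $n_j=gn_{j+1}$ for all $j$, the row indices may be read modulo $n_j$.
\end{definition}

The projectors of \cite{DSS}, obtained from a trigonometric polynomial with $b$ consecutive coefficients and a cutting matrix, have width at most $b$. We put
\[
 b_r=q(g-1)+1+r,\qquad \mu=\frac{r+1}g .
\]
For one zero, $b_0$ is the smallest width allowed by the TGM conditions, which require a zero of order $q$ at each of the $g-1$ mirror points.

\subsection{Arbitrary banded projectors}

Assume that the width is at most $b_r$, with $0\le r\le g-2$, and fix $J\le m$. Put $S_j=\sum_{i<j}g^is_i$ and $R_j=r\sum_{i<j}g^i<g^j$. For $t\in\Z$ let $t_0,\dots,t_{J-1}$ be the digits in base $g$ of $(t-S_J)\bmod g^J$, starting from the least significant one. Define
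\[
 K_j=\{t\in\Z:\ t_0,\dots,t_{j-1}\le r\},\qquad \Z=K_0\supset K_1\supset\dots\supset K_J .
\]
The set $K_j$ has period $g^j$, and has $(r+1)^j$ points in each period.

\begin{lemma}\label{lm:cantor}
Let $j\le J$ and $q\le t\le n-1$.
\begin{itemize}
\item[1.] The vector $\varphi_{j,k}$ vanishes on $[t-q,t]$ unless $t\in I_{j,k}:=g^jk+S_j+[0,qg^j+R_j]$. Each $I_{j,k}$ has at most $(q+1)g^j$ points, and $t$ lies in at most $q+1$ of these intervals.
\item[2.] If $t\notin K_j$, the restrictions to $[t-q,t]$ of the vectors of $V_j$ form a space of dimension at most $q$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction on $j$, $\varphi_{j,k}$ is supported in $g^jk+S_j+[0,q(g^j-1)+R_j]$. In the cyclic case $k$ is read modulo $n_j$, which does not increase any of the counts. This gives item 1. It also shows that $t$ lies in only $q$ of the intervals when $(t-S_j)\bmod g^j>R_j$.

If $t\notin K_j$, choose $i<j$ with $t_i>r$. Since $S_{i+1}\equiv S_J\pmod{g^{i+1}}$,
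\[
 (t-S_{i+1})\bmod g^{i+1}\ge(r+1)g^i>R_{i+1}.
\]
So at most $q$ of the vectors $\varphi_{i+1,k}$ are nonzero on $[t-q,t]$. Item 2 follows from $V_j\subset V_{i+1}$.
\end{proof}

\subsection{The extremal projectors}\label{sec:extremal}

In this subsection $f$ has one zero $x_1$, of order $2q$, and $0\le r\le g-1$. Put $\chi_k(z)=(1+z+\dots+z^{k-1})/k$ and
\begin{equation}\label{mask}
 p(z)=g\,\chi_g(z)^q\chi_{r+1}(z)=\sum_{s=0}^{b_r-1}p_sz^s .
\end{equation}
For $r=0$ and $r=g-1$ these are the B-spline masks of orders $q$ and $q+1$. Column $k$ of $P_j$ has the entries $p_se^{-isg^jx_1}$ in the rows $gk+s$, $0\le s<b_r$. We consider two settings.

\begin{itemize}
\item[(T)] $A=T_n(f)$ and $n\ge b_r$ is arbitrary. We keep the $n_{j+1}=\lfloor(n_j-b_r)/g\rfloor+1$ columns that fit entirely, in the spirit of the cutting in \cite{ADS,DSS}, and stop at the first $m$ with $n_m<b_r$. Then $ng^{-j}-q-1\le n_j\le ng^{-j}$, so \eqref{sizes} holds.
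\item[(C)] $A=C_n(f)$, where $x_1$ is not a multiple of $2\pi/n$, and $n=g^mn_m$ with $n_m\le\kappa$. The columns are wrapped modulo $n_j=ng^{-j}$.
\end{itemize}
The matrices $P_j$ have full rank. In (T) this is because multiplication by a nonzero polynomial is injective. In (C) it is because $p(e^{ix})\ne0$ for $|x|\le\pi/g$.

Multiplying the entry $t$ of each vector of level $j$ by $e^{itg^jx_1}$ is a unitary change of variables that moves the zero to the origin on every level. We use these variables from now on. Then $L$ becomes $\nabla^q$, where $\nabla v(t)=v(t)-v(t-1)$, and $P_jy(t)=\sum_kp_{t-gk}y(k)$. In (T) vectors are extended by zero. In (C) they are extended by $y(t+n_j)=e^{inx_1}y(t)$, and norms are taken over one period. In both settings \eqref{energy} holds for all vectors.

\begin{proposition}\label{pr:coarse}
The matrix $A_j$ is Toeplitz in {\rm(T)} and circulant in {\rm(C)}. Its generating function $f_j$ satisfies, with $\lambda_j=g^{j(1-2q)}\mu^{-j}$,
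\[
 \|f_j\|_\infty\le C\lambda_j,\qquad \|y\|_{A_j}^2\le C\lambda_j\|\nabla^qy\|_2^2 .
\]
\end{proposition}

\begin{proof}
We have $\widehat{P_jy}(x)=p(e^{ix})\hat y(gx)$. As in \cite{DSS}, it follows that $f_{j+1}(x)$ is the mean of $f_j(\xi)|p(e^{i\xi})|^2$ over the $g$ points $\xi=(x+2\pi k)/g$. Now
\[
 (1-z)^qp(z)=g^{1-q}(1-z^g)^q\chi_{r+1}(z),
\]
and the mean of $|\chi_{r+1}(e^{i\xi})|^2$ over those points is $1/(r+1)$, because $r<g$. By induction, $f_j(x)\le c_f\lambda_j|1-e^{ix}|^{2q}$.
\end{proof}

The following construction is a discrete quasi-interpolant in the manner of \cite{dBF}.

\begin{lemma}\label{lm:quasi}
For every $u\in\C^n$ there are $y_j\in\C^{n_j}$, $0\le j\le m$, with $y_0=u$ and
\[
 \|\nabla^qy_j\|_2^2+\|y_j-P_jy_{j+1}\|_2^2\le Cg^{j(2q-1)}\|\nabla^qu\|_2^2 ,
\]
where the second term is absent for $j=m$.
\end{lemma}

\begin{proof}
Put $G=g^j$ and $u_j(l)=u(Gl)$. Then $\nabla^qu_j(l)$ is a combination of at most $qG$ consecutive values of $\nabla^qu$. The coefficients are those of $(1+z+\dots+z^{G-1})^q$, and so are at most $G^{q-1}$. Hence
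\begin{equation}\label{sample}
 \|\nabla^qu_j\|_2^2\le q^2G^{2q-1}\|\nabla^qu\|_2^2 .
\end{equation}

On the polynomials $\pi$ of degree less than $q$, define commuting operators by $\mathcal T_0=I$ and
\[
 (\mathcal T_{j+1}\pi)(t)=\frac1g\sum_sp_s\,(\mathcal T_j\pi)(t-g^js).
\]
Since $p_s\ge0$ and $p(1)=g$, the operator $\mathcal T_j$ is an average of translations by amounts in $[0,(q+1)G]$. In the basis $(t/G)^a$ it is unit triangular with bounded entries, so its inverse is bounded uniformly in $j$. By Lagrange interpolation and translation invariance, there are numbers $|c_{j,a}|\le C$ with
\[
 (\mathcal T_j^{-1}\pi)(t)=\sum_{a=0}^{q-1}c_{j,a}\pi(t+aG).
\]
Define $y_j(k)=\sum_ac_{j,a}u_j(k+a)$ for $k\in\Z$. Then $y_0=u$ and $\|\nabla^qy_j\|_2\le C\|\nabla^qu_j\|_2$.

The polynomial $p$ vanishes to order $q$ at the $g$th roots of unity other than $1$. Therefore
\[
 \sum_{s\equiv t\ ({\rm mod}\ g)}p_s\pi(t-s)=\frac1g\sum_sp_s\pi(t-s).
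\]
If $u$ is replaced by a polynomial $\pi$, then $y_j(k)=(\mathcal T_j^{-1}\pi)(Gk)$, and this identity gives $P_jy_{j+1}=y_j$. So $(y_j-P_jy_{j+1})(k)$ is a combination, with bounded coefficients, of the values $u_j(l)$ with $|l-k|\le C$, and it annihilates polynomials of degree less than $q$. It is thus a bounded combination of the values $\nabla^qu_j(l)$, $|l-k|\le C$. With \eqref{sample} this proves the lemma in (C).

In (T) we set to zero the entries of $y_j$ outside $[0,n_j-1]$. Only $O(q)$ of them are nonzero, and none if $j=0$. Each involves values of $u_j$ at a bounded distance from a half-line on which $u_j$ vanishes, so each is at most $C\|\nabla^qu_j\|_2$. By \eqref{sample} on the levels $j$ and $j+1$, the estimates are preserved.
\end{proof}

\section{Proof of the convergence bounds}\label{sec:proof}

\subsection{Lower bound on the convergence factor}

Here $f$ is any function satisfying \eqref{symbol}, and the entries of the projectors are arbitrary.

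\begin{theorem}\label{th:lower}
Let the projectors have width at most $b_r$, $0\le r\le g-2$, and let $n\ge C$. Let $1\le J\le m$ satisfy $(q+1)g^J\le n/10$, and let $1=\rho_0\ge\rho_1\ge\dots\ge\rho_J=0$. Then every cycle with smoothers satisfying \eqref{smoother} has gap
\begin{equation}\label{master}
 \delta\le C\Big[\frac{(r+1)^J}n\,N^*+\sum_{0\le j<d\le J}N_j\,\mu^d(\rho_j-\rho_d)^2\Big],
 \qquad N^*=\sum_{j<J}N_j .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\delta>0$. Then $N^*\ge1$, since otherwise the range of $I-E$ would lie in $V_J\ne\C^n$. Put
\[
 \Lambda=\Big(\frac{(r+1)^J}n\Big)^{1/2},\qquad\eta=\Lambda\Big(\frac{N^*}\delta\Big)^{1/2}.
\]
If $\eta$ exceeds a constant $\eta_0>0$, the first term of \eqref{master} gives the claim. So we assume $\eta\le\eta_0$, and choose $\eta_0$ small. The constants below do not depend on $\eta_0$.

We write $|\cdot|$ for the Euclidean norm of vectors and the spectral norm of matrices, and $\|y\|_\cI^2=n^{-1}\sum_{t\in\cI}|y(t)|^2$. By Lemmas \ref{lm:moments} and \ref{lm:cantor}, only the $\varphi_{j,k}$ with $I_{j,k}\cap\bar\cI\ne\emptyset$ contribute to the values of $L$ and $M$ on $\bar\cI$. For $j\le J$ these vectors are supported in $[0,n-q-1]$ and do not wrap around. So \eqref{energy} applies to them, and $L\varphi_{j,k}$ and $M\varphi_{j,k}$ vanish outside $I_{j,k}$.

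\smallskip
\emph{Step 1: decomposition of the test vectors.}
Apply Lemma~\ref{lm:dec} to each $u^{(i)}$ of Lemma~\ref{lm:moments}, with coefficient vectors $y_j^{(i)}$. Define
\[
 v_j^{(i)}=Q_jy_j^{(i)},\qquad U_j^{(i)}=u^{(i)}-\sum_{l<j}v_l^{(i)}\in V_j,\qquad
 \varepsilon_j^2=\frac1n\sum_{i=0}^q\|y_j^{(i)}\|_{D_j}^2 .
\]
Let $\mathbf v_j$, $\mathbf U_j$ be the rows of these $q+1$ vectors, and $\psi_j=(U_j^{(1)},\dots,U_j^{(q)})$. The operators $L$ and $M$ act on each entry of a row. By Lemma~\ref{lm:dec} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eps}
 \sum_{j<J}\frac{\varepsilon_j^2}{N_j}\le\frac C\delta,\qquad
 \Lambda\Big(1+\sum_{j<J}\varepsilon_j\Big)\le C\eta .
\end{equation}
Since the intervals $I_{j,k}$ overlap at most $q+1$ times,
\begin{equation}\label{Lbounds}
 \|L\mathbf v_j\|_\cI\le C\varepsilon_j\quad(j<J),\qquad
 \Lambda\|L\mathbf U_j\|_\cI\le C\eta\quad(j\le J).
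\end{equation}

\smallskip
\emph{Step 2: variation of constants.}
Let $Y_j(t)=M\psi_j(t)\in\C^{q\times q}$, so that $Y_0=I$ on $\bar\cI$. Suppose that $|Y_j-I|\le1/2$ on $\bar\cI$. For $v\in V_j$ put $w(t)=Y_j(t)^{-1}Mv(t)$. Applying \eqref{increment} to $v$ and to $\psi_j$, we find for $t\in\cI$
\begin{equation}\label{voc}
 n\big(w(t)-w(t-1)\big)=Y_j(t-1)^{-1}\beta(t)\big(Lv(t)-L\psi_j(t)\,w(t)\big).
\end{equation}
Moreover,
\begin{equation}\label{frozen}
 w(t)=w(t-1)\qquad\text{for }t\in\cI\setminus K_j .
\end{equation}
To see this, recall that $Mv(t)$ and $Mv(t-1)$ depend only on the restriction of $v$ to $[t-q,t]$. As $Y_j(t)$ is invertible, the $q$ entries of $\psi_j$ have linearly independent restrictions. By Lemma~\ref{lm:cantor} these span the restriction of $V_j$. Thus $v=\psi_j\gamma$ on $[t-q,t]$ for some $\gamma\in\C^q$, and both sides of \eqref{frozen} equal $\gamma$.

\smallskip
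\emph{Step 3: the partial moments change little.}
We prove by induction on $j<J$ that
\begin{equation}\label{Mbound}
 \max_{\bar\cI}|M\mathbf v_j|\le C_1\Lambda\varepsilon_j .
\end{equation}
If this holds on the levels below $j$, then \eqref{eps} gives, for small $\eta_0$,
\begin{equation}\label{close}
 \max_{\bar\cI}|M\mathbf U_j-M\mathbf U_0|\le CC_1\eta\le\tfrac12 .
\end{equation}
So Step 2 applies on level $j$. Take $v=\varphi_{j,k}$, with $I_{j,k}$ meeting $\bar\cI$. The corresponding $w$ vanishes at some point of $\bar\cI$, because $I_{j,k}$ is shorter than $\bar\cI$. By \eqref{voc} and \eqref{frozen}, it jumps only at points of $K_j\cap I_{j,k}$. There are at most $(q+1)(r+1)^j\le(q+1)n\Lambda^2$ such points. Summing \eqref{voc} over them, the Cauchy--Schwarz inequality gives
\[
 \max_{\bar\cI}|w|\le C\Lambda\Big(\|L\varphi_{j,k}\|_\cI+\|L\psi_j\|_\cI\max_{\bar\cI}|w|\Big).
\]
By \eqref{Lbounds}, the last term can be absorbed when $\eta_0$ is small. Hence
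\[
 \max_{\bar\cI}|M\varphi_{j,k}|\le C\Lambda n^{-1/2}\|\varphi_{j,k}\|_A .
\]
At each point at most $q+1$ of the $M\varphi_{j,k}$ are nonzero. This gives \eqref{Mbound}, with a constant $C_1$ that does not depend on $j$ or on the induction hypothesis. In particular \eqref{close} holds for all $j\le J$.

\smallskip
\emph{Step 4: the Wronskians.}
For $0\le j\le J$ put $w_j=Y_j^{-1}MU_j^{(0)}$ and $\xi_j(t)=\mathbf e_1^TY_j(t-1)^{-1}\beta(t)$. For $t\in\cI$ define
\[
 z_j(t)=n\,\mathbf e_1^T\big(w_j(t)-w_j(t-1)\big)=\xi_j(t)\big(LU_j^{(0)}(t)-L\psi_j(t)\,w_j(t)\big),
\]
where the two expressions agree by \eqref{voc}. By \eqref{frozen}, $z_j$ vanishes outside $K_j$. By Lemma~\ref{lm:moments}, $z_0=\beta_1\overline{\beta_1}=1$.

By \eqref{close} the functions $w_j$ and $\xi_j$ are bounded. By \eqref{Mbound} they change by at most $C\Lambda\varepsilon_j$, at every point, from level $j$ to level $j+1$. The second expression for $z_j$ and \eqref{Lbounds} now give
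\begin{equation}\label{znorm}
 \|z_j-z_{j+1}\|_\cI\le C\big(\|L\mathbf v_j\|_\cI+\Lambda\varepsilon_j\|L\mathbf U_j\|_\cI\big)\le C\varepsilon_j .
\end{equation}
The first expression telescopes and gives
\begin{equation}\label{zmean}
 \Big|\frac1n\sum_{t\in\cI}(z_j-z_{j+1})(t)\Big|\le C\Lambda\varepsilon_j .
\end{equation}

\smallskip
\emph{Step 5: conclusion.}
Let $d(t)$ be the largest $j\le J$ with $t\in K_j$. We have $\rho_{d(t)}z_J(t)=0$, because $z_J$ is supported in $K_J$ and $\rho_J=0$. Since $z_0=1$, and $z_j-z_{j+1}$ is supported in $K_j$,
\[
 \frac1n\sum_{t\in\cI}\rho_{d(t)}
 =\sum_{j<J}\frac1n\sum_{t\in\cI\cap K_j}(\rho_{d(t)}-\rho_j)(z_j-z_{j+1})(t)
 +\sum_{j<J}\frac{\rho_j}n\sum_{t\in\cI}(z_j-z_{j+1})(t).
\]
As $r\le g-2$, at least one of any $g$ consecutive integers has $d(t)=0$. So the left-hand side is at least $1/(4g)$ for large $n$. By \eqref{zmean} and \eqref{eps}, the last sum is at most $C\eta$ in modulus, which is below $1/(8g)$ for small $\eta_0$. Finally, $\cI\cap K_d$ has at most $Cn\mu^d$ points. Using \eqref{znorm} and then \eqref{eps},
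\[
 \frac1{8g}\le C\sum_{j<J}\varepsilon_j\Big(\sum_{j<d\le J}\mu^d(\rho_j-\rho_d)^2\Big)^{1/2}
 \le C\Big(\frac1\delta\sum_{0\le j<d\le J}N_j\mu^d(\rho_j-\rho_d)^2\Big)^{1/2}.
\]
This proves \eqref{master}.
\end{proof}

We use two choices of weights. Taking $\rho_j=1$ for $j<J$, and noting that $(r+1)^J/n\le\mu^J$, we obtain
\begin{equation}\label{stepweights}
 \delta\le C\mu^JN^* .
\end{equation}
Taking $\rho_j=1-j/J$, and noting that $\sum_{k\ge1}k^2\mu^k\le C$, we obtain
\begin{equation}\label{linearweights}
 \delta\le C\Big[\frac{(r+1)^J}n\,N^*+\frac1{J^2}\sum_{j<J}N_j\mu^j\Big].
\end{equation}

\subsection{Multigrid convergence}

\begin{theorem}\label{th:upper}
Let $f$ satisfy \eqref{symbol} with one zero, let $0\le r\le g-1$ and $\theta\ge1$. In setting {\rm(T)} or {\rm(C)}, use the projectors \eqref{mask} and $\nu_{\rm pre}=\nu_{\rm post}\ge1$ Richardson steps with $\omega_j=1/\|f_j\|_\infty$. Then the gap of the $\theta$-cycle satisfies
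\[
 \frac1\delta\le C\sum_{j=0}^m(\theta\mu)^{-j}.
\]
\end{theorem}

\begin{proof}
Let $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_j$ be the inner product and norm given by $A_j$. Let $P_j^*=A_{j+1}^{-1}P_j^HA_j$ be the corresponding adjoint of $P_j$. The iteration matrices are $E_m=0$ and
\[
 E_j=X_j\big(I-P_j(I-E_{j+1}^\theta)P_j^*\big)X_j,\qquad X_j=(I-\omega_jA_j)^{\nu_{\rm pre}}.
\]
By induction, $E_j$ is self-adjoint with spectrum in $[0,1)$. Put $B_j(v)=\langle(I-E_j)^{-1}v,v\rangle_j$. Then $1/\delta$ is the maximum of $B_0(u)/\|u\|_A^2$. We claim that, for all $v$ and $y$,
\begin{equation}\label{recursion}
 B_j(v)\le2\|v\|_j^2+2\omega_j^{-1}\|v-P_jy\|_2^2+\|y\|_{j+1}^2+\theta^{-1}B_{j+1}(y).
\end{equation}

We use the formula $B_j(v)=\max_e\big(2\operatorname{Re}\langle e,v\rangle_j-\langle(I-E_j)e,e\rangle_j\big)$. Given $e$, put $\tau^2=\|e\|_j^2-\|X_je\|_j^2$ and $e'=P_j^*X_je$. Then
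\begin{align*}
 \langle(I-E_j)e,e\rangle_j&=\tau^2+\langle(I-E_{j+1}^\theta)e',e'\rangle_{j+1},\\
 \langle e,v\rangle_j&=\langle e-X_je,v\rangle_j+\langle X_je,v-P_jy\rangle_j+\langle e',y\rangle_{j+1}.
\end{align*}
For $0\le\lambda\le1$ and $s=(1-\lambda)^{\nu_{\rm pre}}$ we have $(1-s)^2\le1-s^2$ and $\lambda s^2\le1-s^2$. Therefore $\|e-X_je\|_j\le\tau$ and $\omega_j\|A_jX_je\|_2^2\le\tau^2$. Maximizing separately over $\tau$ and $e'$ yields
\[
 B_j(v)\le\big(\|v\|_j+\omega_j^{-1/2}\|v-P_jy\|_2\big)^2+\langle(I-E_{j+1}^\theta)^{-1}y,y\rangle_{j+1}.
\]
For $0\le s<1$ we have $1-s^\theta\ge\theta s^\theta(1-s)$, and so $(1-s^\theta)^{-1}\le1+(\theta(1-s))^{-1}$. This proves \eqref{recursion}.

Now take the vectors $y_j$ of Lemma~\ref{lm:quasi}. By Proposition~\ref{pr:coarse}, both $\|y_j\|_j^2$ and $\omega_j^{-1}\|y_j-P_jy_{j+1}\|_2^2$ are at most $C\mu^{-j}\|u\|_A^2$. Since $\mu^{-1}\le g$, inequality \eqref{recursion} gives
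\[
 B_j(y_j)\le C\mu^{-j}\|u\|_A^2+\theta^{-1}B_{j+1}(y_{j+1}).
\]
Iterating down to $B_m(y_m)=\|y_m\|_m^2$ completes the proof.
\end{proof}

\subsection{Width, recursive calls and computational work}

The two bounds match.

\begin{theorem}\label{th:main}
Let $\theta\ge2$, $0\le r\le g-2$, $n\ge C$, and
\[
 \Delta_n=\begin{cases}
 1&\text{if }\theta(r+1)>g,\\
 1/\log n&\text{if }\theta(r+1)=g,\\
 n^{-1+\log_g(\theta(r+1))}&\text{if }\theta(r+1)<g.
 \end{cases}
\]
\begin{itemize}
\item[1.] For every $f$ satisfying \eqref{symbol}, all projectors of width at most $b_r$ and all smoothers satisfying \eqref{smoother}, the $\theta$-cycle has $\|E\|_A\ge1-C\nu\Delta_n$. Moreover, $\|E^k\|_A\le1/2$ requires $k\ge c/(\nu\Delta_n)$.
\item[2.] If $f$ has one zero, the method of Theorem~\ref{th:upper} has $\|E\|_A\le1-c\Delta_n$.
\end{itemize}
\end{theorem}

\begin{proof}
The first case of item 1 is trivial. In the other cases, $E^k$ is a cycle with $N_j=k\nu\theta^j$ and $N^*\le k\nu\theta^J$. If $\theta\mu<1$, use \eqref{stepweights} with the largest admissible $J$, which is $\log_gn-O(1)$. This gives
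\[
 1-\|E^k\|_A\le Ck\nu(\theta\mu)^J\le Ck\nu\Delta_n .
\]
If $\theta\mu=1$, use \eqref{linearweights} with $J=\lfloor m/2\rfloor$. This gives
\[
 1-\|E^k\|_A\le Ck\nu\Big(\frac{g^J}n+\frac1J\Big)\le\frac{Ck\nu}{\log n}.
\]
Item 2 follows by summing the series in Theorem~\ref{th:upper}.
\end{proof}

If $f$ is a trigonometric polynomial, the coarse symbols of Proposition~\ref{pr:coarse} have bounded degree. One iteration of the method in Theorem~\ref{th:upper}, with $\nu$ fixed, then costs $O(n)$ operations for $\theta<g$ and $O(n\log n)$ for $\theta=g$. The smallest $r$ with $\theta(r+1)>g$ is $\lfloor g/\theta\rfloor$, so we obtain the following.

\begin{corollary}\label{cor:width}
Let $f$ be a nonnegative trigonometric polynomial with one zero, of order $2q$, and let $1<\theta<g$. Consider the matrices of setting {\rm(T)} or {\rm(C)}. The smallest width of the projectors for which some $\theta$-cycle, with $\nu$ fixed and smoothers satisfying \eqref{smoother}, is optimal is
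\[
 q(g-1)+1+\lfloor g/\theta\rfloor .
\]
\end{corollary}

At the minimal width, no other arrangement of the steps helps. We measure the work of a cycle by $\mathcal W=\sum_{j<m}N_jn_j$, the number of unknowns relaxed.

\begin{corollary}\label{cor:work}
Let $f$ satisfy \eqref{symbol}, let $n\ge C$, and let the projectors have width at most $q(g-1)+1$. Every cycle with smoothers satisfying \eqref{smoother} and $\|E\|_A\le1/2$ has $\mathcal W\ge c\,n\log^2n$. For one zero, in settings {\rm(T)} and {\rm(C)}, this order is attained by iterating the $g$-cycle.
\end{corollary}

\begin{proof}
Here $\mu=1/g$. Take $J=\lfloor m/2\rfloor$. By \eqref{sizes}, $\sum_{j<J}N_j\mu^j\le\kappa\mathcal W/n$ and $N^*\le\kappa g^J\mathcal W/n$. So \eqref{linearweights} gives
\[
 \frac12\le C\,\frac{\mathcal W}n\Big(\frac{g^J}n+\frac1{J^2}\Big)\le\frac{C\,\mathcal W}{n\log^2n}.
\]
Conversely, by Theorem~\ref{th:upper} with $r=0$, $\theta=g$ and $\nu=2$, it suffices to perform $O(\log n)$ iterations, each with work $O(n\log n)$.
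\end{proof}

For the V-cycle, \eqref{stepweights} gives $\delta\le C\nu\,n^{-1+\log_g(r+1)}\log n$ when $r\le g-2$. So a uniformly convergent V-cycle with $\nu$ fixed needs width at least $(q+1)(g-1)+1$. For one zero, Theorem~\ref{th:upper} attains the same power of $n$, without the logarithm.

\section{Examples}\label{sec:ex}

For a zero $x_1$ of order $2q$, the projector of lowest degree in \cite[Section 4]{DSS} is generated by
\[
 \prod_{k=1}^{g-1}\big(2-2\cos(x-x_1-2\pi k/g)\big)^{\lceil q/2\rceil}.
\]
Up to scaling and a shift, this is \eqref{mask} with $r=g-1$ if $q$ is odd, and with $r=0$ if $q$ is even. For odd $q$, Theorem~\ref{th:upper} proves uniform convergence for every $\theta\ge2$, also in the Toeplitz case. For even $q$, Theorem~\ref{th:main} shows that it fails for every $\theta\le g$. The argument in \cite[Section 5.2]{DSS} passes from level-independent two-grid bounds to the W-cycle. The results that allow this passage \cite{TOS,N} need a sufficiently small two-grid factor, and the TGM conditions do not provide one.

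\subsection{A circulant counterexample}

Let $f(x)=(2+2\cos x)^2$, $g=3$, and let $n$ be a power of $3$. The matrix $C_n(f)$ is positive definite, since $n$ is odd. The zero stays at $\pi$ on all levels. The projector above is generated by $(2\cos x-1)^2$ and has the stencil
\[
 (1,\,-2,\,3,\,-2,\,1).
\]
It satisfies the TGM conditions. Every coarse symbol is a multiple of $f$, so the two-grid bound of \cite{DSS} is the same on all levels. Nevertheless, by Theorem~\ref{th:main}, the symmetric W-cycle with a fixed number of Richardson steps has a gap of exact order
\[
 n^{-1+\log_32}=n^{-0.369\ldots}.
\]
No other projectors of width five give a better order. On the other hand, with the stencil
\[
 (1,\,-3,\,5,\,-5,\,3,\,-1),
\]
which is \eqref{mask} for $r=1$, the same W-cycle is optimal.

\subsection{Zeros at the origin and at $\pi$}

The experiments in \cite[Section 6.2]{DSS} include $f(x)=(2-2\cos x)(2+2\cos x)^2$, with $g=3$. The projector is generated on all levels by $p(z)=(1+z^2+z^4)^2$, up to a shift. The residual was seen to decrease optimally only down to about $10^{-3}$, and the tolerance was relaxed in view of the conditioning. Here $q=3$ and $r=2$, so Theorem~\ref{th:lower} does not apply. But Lemma~\ref{lm:dec} shows directly that, with smoothers satisfying \eqref{smoother}, the method is not optimal even in exact arithmetic.

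Take $A=T_n(f)$, with columns that contain the whole stencil. We have $f=|h|^2$ with $h(z)=1+z-z^2-z^3$, and
\[
 h(z)p(z)=(1+z+z^2)\,h(z^3).
\]
Hence $A_j=3^jT_{n_j}(f)$, and $L\varphi_{j,k}$ takes the values $1,1,-1,-1$ on four consecutive blocks of length $3^j$. Fix $t\in\cI$ and put $\Phi(v)=\sum_{\tau\le t}(-1)^\tau Lv(\tau)$. Then $|\Phi(\varphi_{j,k})|\le4$, and $\Phi(\varphi_{j,k})\ne0$ for at most four values of $k$. Therefore
\[
 |\Phi(Q_jy)|\le C\,3^{-j/2}\|y\|_{D_j}.
\]
Since $n_m\le\kappa$, the exact solve also satisfies \eqref{smoother}, with a larger constant. Lemma~\ref{lm:moments} provides a vector $u$ with $\Phi(u)=n$ and $\|u\|_A^2\le Cn$. If $\delta>0$, Lemma~\ref{lm:dec} with $J=m+1$ gives
\[
 n^2\le\frac{Cn}\delta\sum_{j\le m}3^{-j}N_j .
\]
So the V-cycle and the W-cycle both have $\delta\le C\nu/n$. The experiments in \cite{DSS} use conjugate gradients as a post-smoother, which this argument does not cover.

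\section{Conclusions and future work}\label{sec:final}

For Galerkin multigrid with size reduction $g$, the number of recursive calls and the excess width $r$ of the projectors act through the single quantity $\theta(r+1)/g$. The lower bound holds for all symbols satisfying \eqref{symbol} and for arbitrary entries of the projectors. For one zero and $\theta\ge2$ it is attained up to constants. This determines the narrowest projectors that give an optimal method with $1<\theta<g$.

Some questions remain open. For several zeros we have not shown that the bound is sharp, and the best projector should also depend on the position of the zeros. For the V-cycle our two estimates differ by a factor $\log n$. The lower bound does not cover over-correction, Krylov acceleration or nonlinear smoothers, and it would be useful to know how far they can lower the threshold. Finally, for $d$-level Toeplitz matrices up to $g^d-1$ recursive calls have linear cost, so a different balance is to be expected.

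\end{document}
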